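# WHEN IS HEMISTABILITY ENOUGH FOR LOCAL CONVERGENCE OF THE GAUSS–NEWTON METHOD?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A solution is hemistable if the Gauss–Newton subproblems at nearby points have solutions tending to zero. This is necessary for local convergence. We ask when it is also sufficient, without semistability. For unconstrained square holomorphic systems whose Jacobian determinant is not identically zero, hemistability of all nearby solutions is sufficient, with the step at singular Jacobians defined by continuity. It forces the solution set to be smooth and the system to be weighted homogeneous in suitable coordinates. The worst-case linear rate is $1-\theta$, where $\theta$ is the best exponent of the Hölderian error bound. At an isolated solution, hemistability holds exactly when the critical values form a cone. All this, except the cone criterion, extends to real analytic square systems if each irreducible factor of the Jacobian determinant changes sign. For real analytic systems of any size on a closed convex subanalytic set, hemistability of nearby solutions and the constrained error bound yield R-superlinear convergence if the solution set is locally convex. In contrast, every analytic manifold that is not affine is locally the solution set of a counterexample.

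**Key words:** constrained equation; Gauss–Newton method; hemistability; singular solution; nonisolated solution; error bound; weighted homogeneity.

**AMS subject classifications.** 65H10, 65J15, 49M15, 32S05.

## 1 Introduction

Let $\Phi:\mathbb R^p\to\mathbb R^q$ be smooth, let $P\subset\mathbb R^p$ be closed and convex, and let $U$ be the solution set of

$$\Phi(u)=0,\quad u\in P. \tag{1.1}$$

At a point $u\in P$, the constrained Gauss–Newton method solves

$$\text{minimize}\quad \tfrac12\|\Phi(u)+\Phi'(u)v\|^2\quad\text{subject to}\quad u+v\in P, \tag{1.2}$$

and moves to $u+v$. We call any sequence produced in this way a *Gauss–Newton sequence*. If $P$ is the whole space and $\Phi'(u)$ is square and nonsingular, the step is Newton's.

Izmailov and Solodov [13, Theorem 4.1] obtain local superlinear convergence to $\bar u\in U$ from two assumptions, which go back to Bonnans [4]. The first, *semistability*, amounts to the bound $\|u-\bar u\|=O(\|\Phi(u)\|)$ on $P$ [13, Theorem 2.2]. It makes $\bar u$ isolated, and in the unconstrained case it makes $\Phi'(\bar u)$ injective. The second, *hemistability*, is adapted in [13] to (1.2): this subproblem must have a solution tending to zero as $u\to\bar u$.

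The two assumptions differ in status. Without hemistability, the first step can already leave the neighborhood of interest. Semistability, however, is not necessary for convergence, as the scalar equation $u^2=0$ shows. This raises the question studied here: *does hemistability by itself imply local convergence?* Hemistability only says that steps are short. It gives no indication that they approach the solution set.

We give two affirmative answers and show where they stop.

* For square holomorphic systems with $\det\Phi'\not\equiv0$, hemistability of all nearby solutions is equivalent to local convergence, and to a weighted homogeneous normal form (Theorem 3.1). The order of the singularity and the corank are arbitrary, and solutions need not be isolated. Where $\Phi'$ is singular, the step is chosen by continuity. The same holds for real analytic systems under a sign condition on $\det\Phi'$. Theorem 3.2 gives the exact worst-case rate. At isolated complex solutions, Theorem 3.3 gives a geometric test: the critical values of $\Phi$ must form a cone.
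* For real analytic $\Phi$ and subanalytic $P$, semistability can be replaced by the constrained error bound when $U$ is locally convex, again with hemistability required at all nearby solutions (Theorem 4.1). This fails on every curved analytic solution manifold, for a suitable $\Phi$ (Theorem 4.2).

The classical theory of Newton's method at singular solutions establishes convergence from cones or starlike domains, under nondegeneracy conditions on higher derivatives [6, 10, 14]. See [12] for critical solutions that need not be isolated, [11] for irregular singularities, and [17] for the dynamics near multiple roots in two complex variables. Convergence from a full neighborhood of a nonisolated solution is known for modified methods, such as the rank-truncated iteration in [18], and for methods whose steps are $O(\operatorname{dist}(u,U))$ under an error bound [8]. We know of no earlier characterization of the singular solutions near which the unmodified method converges from a full neighborhood. Theorem 4.1 requires no order of smallness of the step.

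Several ideas come from singularity theory. The model for Theorem 3.1 is Saito's theorem [15] that an isolated hypersurface singularity lying in its own Jacobian ideal is weighted homogeneous. We linearize a vector field by finding a circle action, in the spirit of [19], and averaging over it as in [3]. Theorem 3.3 is related to the lifting of vector fields tangent to a discriminant [1], and to Smale's lifting of rays that avoid critical values [16].

Section 2 contains definitions and auxiliary facts. Section 3 treats square unconstrained systems, and Section 4 treats the constrained method.

Norms are Euclidean, and $B(u,\delta)$ is the closed ball. We write $a\asymp b$ when $a=O(b)$ and $b=O(a)$. The symbol $\mathbb K$ stands for $\mathbb R$ or $\mathbb C$. A holomorphic system is a special case of (1.1), obtained by identifying $\mathbb C^p$ with $\mathbb R^{2p}$.

## 2 Preliminaries

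The first definition is [13, Definition 2.2]. The second is the usual conclusion of a local convergence theorem for possibly nonisolated solutions.

**Definition 2.1** A solution $\bar u$ is *hemistable* if, for all $u\in P$ near $\bar u$, problem (1.2) has a solution $v(u)$, with $v(u)\to0$ as $u\to\bar u$.

**Definition 2.2** A solution $\bar u$ is *GN-stable* if, for every $\delta>0$ and every $u^0\in P$ close enough to $\bar u$, some Gauss–Newton sequence starting at $u^0$ stays in $B(\bar u,\delta)$ and converges to a point of $U$.

The solution set of (1.2) is closed and convex, so it has a unique element of minimal norm whenever it is nonempty. In Definition 2.2, the norm of this element at $u^0$ is at most $2\delta$. Therefore, *every GN-stable solution is hemistable*.

We shall use the following elementary variant of the frameworks in [8, 9].

**Lemma 2.1** *Let $\Phi$ be continuous near $\bar u\in U$, and let $d(u)\asymp\operatorname{dist}(u,U)$ near $\bar u$. Suppose there are $C,\alpha>0$ and $\rho\in(0,1)$ such that, for all $u\in P$ near $\bar u$, a point $\Psi(u)\in P$ is defined and*

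$$\|\Psi(u)-u\|\le C\,d(u)^\alpha,\qquad d(\Psi(u))\le\rho\, d(u).$$

*Then, for every $\tilde u\in U$ near $\bar u$, every $\delta>0$, and every $u^0\in P$ close enough to $\tilde u$, the iterates $u^{k+1}=\Psi(u^k)$ stay in $B(\tilde u,\delta)$ and converge to some $u^*\in U$, with $\|u^k-u^*\|=O(d(u^k)^\alpha)$.*

**Proof.** Reduce $\delta$ so that the assumptions hold on $P\cap B(\tilde u,\delta)$. As long as the iterates remain in this set, the total length of the steps from index $k$ onwards is at most $C\,d(u^k)^\alpha/(1-\rho^\alpha)$. Since $d(u^0)\to0$ as $u^0\to\tilde u$, induction shows that they never leave it. The same bound gives convergence and the final estimate. The limit lies in $U$ because $d(u^k)\to0$. ∎

We recall some properties of globally subanalytic sets and functions [7]. This class contains semialgebraic sets, intersections of subanalytic sets with closed balls, and restrictions of analytic mappings to closed balls. It is closed under first-order definitions, in particular under taking infima and suprema. Moreover:

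(S1) The fibers of a globally subanalytic mapping have a uniformly bounded number of connected components.

(S2) If $\mu:(0,1)\to\mathbb R_+$ is globally subanalytic and $\mu(s)\to0$ as $s\to0$, then there is $\alpha\in(0,1]$ such that $\mu(s)\le s^\alpha$ for all small $s$.

Germs of $\mathbb K$-analytic functions at $\bar u$ form a unique factorization domain. A real germ *changes sign* if it takes both signs in every neighborhood of $\bar u$. The next fact is classical.

**Lemma 2.2** *Let $F$ and $G\not\equiv0$ be $\mathbb K$-analytic germs at $\bar u\in\mathbb K^p$, with $F/G$ bounded on $\{G\ne0\}$ near $\bar u$. If $\mathbb K=\mathbb R$, assume that every irreducible factor of $G$ changes sign. Then $F/G$ extends analytically to a neighborhood of $\bar u$.*

**Proof.** For $\mathbb K=\mathbb C$, this is Riemann's extension theorem. For $\mathbb K=\mathbb R$, cancel the common factors of $F$ and $G$. By continuity, $|F|\le C|G|$ near $\bar u$.

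Suppose that $G$ still has an irreducible factor $g$. Then $F$ vanishes on $\{g=0\}$. As $F$ and $g$ are coprime, Weierstrass preparation and the nonvanishing of their resultant show that their common zero set has dimension at most $p-2$. Such a set does not disconnect a ball. But $\{g=0\}$ disconnects every small ball around $\bar u$, since $g$ changes sign. Hence $G(\bar u)\neq0$. ∎

## 3 The square unconstrained case

In this section, $P=\mathbb K^p$, the mapping $\Phi:\mathbb K^p\to\mathbb K^p$ is $\mathbb K$-analytic near $\bar u\in U$, and

$$\Delta:=\det\Phi'\not\equiv0 \tag{3.1}$$

as a germ at $\bar u$. On the dense open set $\{\Delta\ne0\}$, the only solution of (1.2) is the Newton step $-(\Phi'(u))^{-1}\Phi(u)$. We shall refer to the condition

$$\mathbb K=\mathbb C,\quad\text{or}\quad \mathbb K=\mathbb R\ \text{ and every irreducible factor of }\Delta\text{ changes sign}. \tag{3.2}$$

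For real systems, (3.2) holds in particular if $\Delta'(\bar u)\neq0$.

**Theorem 3.1** *Under (3.1) and (3.2), the following properties are equivalent.*

*(a) All solutions near $\bar u$ are hemistable.*

*(b) There is an analytic mapping $v(\cdot)$ near $\bar u$ that vanishes on $U$ and satisfies*

$$\Phi(u)+\Phi'(u)v(u)=0. \tag{3.3}$$

*(c) There are analytic coordinates $(x,y)=H(u)\in\mathbb K^n\times\mathbb K^{p-n}$ with $H(\bar u)=0$ and $1\le n\le p$, and rational numbers $w_1,\dots,w_n\in(0,1]$, such that locally $U=\{x=0\}$, and $F=\Phi\circ H^{-1}$ satisfies*

$$F(t^{w_1}x_1,\dots,t^{w_n}x_n,\,y)=t\,F(x,y)\quad\forall\,t\in(0,1]. \tag{3.4}$$

*(d) All solutions near $\bar u$ are GN-stable.*

*Condition (3.2) is needed only for the implication from (a) to (b).*

**Proof.** We know from Section 2 that (d) implies (a).

Suppose (a) holds. The components of the Newton step are quotients with denominator $\Delta$, and they are bounded near $\bar u$. By Lemma 2.2, the step extends to an analytic mapping $v(\cdot)$, which satisfies (3.3) by continuity. Approaching any nearby solution through $\{\Delta\neq0\}$ and using its hemistability, we see that $v$ vanishes there. This proves (b).

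We next derive (c) from (b). Take $\bar u=0$ and, in the real case, extend $\Phi$ and $v$ holomorphically. Let $\phi_\zeta$ be the flow of the vector field $X=-v$ in complex time $\zeta$. Since $X(0)=0$, for each $T>0$ the flow is defined and holomorphic for $|\zeta|<T$ and $u$ in some neighborhood of $0$. By (3.3), $\Phi'X=\Phi$, and hence

$$\Phi\circ\phi_\zeta=e^\zeta\,\Phi .$$

In particular, the invertible germ $g=\phi_{2\pi i}$ satisfies $\Phi\circ g=\Phi$.

We claim that $g$ has finite order. By (S1), there is $K$ such that every fiber of $\Phi$ in a fixed small ball has at most $K$ isolated points. Suppose that the germs $g^0,\dots,g^K$ are pairwise distinct. The sets $\{g^j=g^k\}$, $j\ne k$, and $\{\Delta\circ g^k=0\}$ are then proper analytic subsets near $0$. For a small $u$ outside their union, the points $g^0(u),\dots,g^K(u)$ are $K+1$ distinct isolated points of one fiber. This contradiction shows that $\phi_{2\pi i m}$ is the identity germ for some integer $m\ge1$.

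Set $A=X'(0)$. Since $\phi_\zeta'(0)=e^{\zeta A}$, we have $e^{2\pi i mA}=I$. Thus $A$ is diagonalizable, with eigenvalues in $\mathbb Z/m$. Define

$$H(u)=\frac1{2\pi m}\int_0^{2\pi m}e^{-isA}\phi_{is}(u)\,ds .$$

Then $H(0)=0$ and $H'(0)=I$. The integrand is periodic in $s$, so $H\circ\phi_{ir}=e^{irA}H$ for small real $r$. Differentiating at $r=0$ gives

$$H'(u)X(u)=A\,H(u). \tag{3.5}$$

In the real case, $A$ is real, and for real $u$ conjugation replaces $s$ by $-s$ in the integrand. Hence $H$ is real on real points.

We now return to $\mathbb K^p$. Composing $H$ with a linear mapping over $\mathbb K$, we may assume that (3.5) holds with $A=\operatorname{diag}(w_1,\dots,w_p)$. With $z=H(u)$, (3.3) becomes

$$F'(z)Az=F(z). \tag{3.6}$$

Therefore, every monomial $z^\beta$ in the Taylor series of $F$ satisfies $\sum_j w_j\beta_j=1$. Moreover, $F(z)=0$ if and only if $Az=0$: one direction is (3.6), and the other follows from (3.5) because $v$ vanishes on $U$.

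If some $w_j$ were negative, no monomial of $F$ would be a pure power of $z_j$. Then $F$ would vanish on the $j$-th axis, while $Az$ does not. So all $w_j\ge0$. By (3.1), every variable occurs in some monomial of $F$, which forces $w_j\le1$. Let $x$ collect the variables of positive weight, and $y$ the others. This gives (c).

Finally, suppose (c) holds, and put $W=\operatorname{diag}(w_1,\dots,w_n)$. Differentiating (3.4) at $t=1$ shows that

$$v(u)=-(H'(u))^{-1}(Wx,0)$$

has the properties in (b). In particular, it solves (1.2), and $\|v(u)\|=O(\|x\|)$. Taylor's formula for $H$ shows that the coordinates of $u^+=u+v(u)$ satisfy

$$x^+=(I-W)x+O(\|x\|^2),\qquad y^+=y+O(\|x\|^2), \tag{3.7}$$

uniformly near $\bar u$. Since $\|I-W\|<1$, Lemma 2.1 applies with $d(u)=\|x\|$ and $\alpha=1$. This proves (d). ∎

The mapping $v$ in (b) is unique, being the continuous extension of the Newton step. The next result extends the classical rate $1-1/m$ at a scalar root of multiplicity $m$.

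**Theorem 3.2** *Assume (3.1) and property (c) of Theorem 3.1, and set $\theta=\min_j w_j$. Then $\theta$ is the largest exponent for which*

$$\operatorname{dist}(u,U)=O(\|\Phi(u)\|^\theta)\quad\text{as }u\to\bar u. \tag{3.8}$$

*For $u^0$ near $\bar u$, the sequence $u^{k+1}=u^k+v(u^k)$ converges to some $u^*\in U$, and the following hold.*

*(i) If $\theta<1$, then $\limsup_k\|u^k-u^*\|^{1/k}\le1-\theta$. Equality holds on an open set of starting points whose closure contains $\bar u$.*

*(ii) If $\theta=1$, the convergence is Q-quadratic. The method using the minimal-norm solutions of (1.2) then also converges locally and Q-quadratically.*

*(iii) If $\bar u$ is isolated, then for almost every $u^0$ near $\bar u$ all the matrices $\Phi'(u^k)$ are nonsingular. For such $u^0$, this is the only Gauss–Newton sequence.*

**Proof.** Let $\sigma(x)=\max_j|x_j|^{1/w_j}$, and fix a small $\sigma_0>0$. On the compact set where $\sigma(x)=\sigma_0$ and $\|y\|\le\sigma_0$, the mapping $F$ does not vanish. Rescaling by (3.4) therefore gives $\|F(x,y)\|\asymp\sigma(x)$ near $0$. For small $x$ we have $\max_j|x_j|\le\sigma(x)^\theta$, with equality on an axis of weight $\theta$. As $\operatorname{dist}(u,U)\asymp\|x\|$, this proves the assertion about (3.8).

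By Lemma 2.1, $\|u^k-u^*\|\asymp\|x^k\|$. The inequality in (i) thus follows from (3.7). Write $x=(x_a,x_b)$, where $x_a$ contains the variables of weight $\theta$. If $\theta<1$, then (3.7) shows that, near $\bar u$, the inequality $\|x_b\|<\|x_a\|$ is preserved by the iteration. Along such sequences $\|x_a^{k+1}\|/\|x_a^k\|\to1-\theta$. This proves (i).

For (ii), both $v(u)$ and the minimal-norm solution satisfy the linearized equation exactly, and both are $O(\operatorname{dist}(u,U))$. The new residual is therefore $O(\operatorname{dist}(u,U)^2)$. By (3.8), so is the new distance to $U$. Lemma 2.1 with $\alpha=1$ gives Q-quadratic convergence.

For (iii), there are no variables $y$. Write $x=(x',x'')$, where $x'$ contains the variables of weight $1$. By (3.4), $F(x)=Mx'+G(x'')$ for some matrix $M$ and mapping $G$. Thus $\det F'$ depends only on $x''$. If $x''$ is void, this determinant is a nonzero constant and there is nothing to prove.

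Otherwise, let $\Psi$ be the iteration mapping in the coordinates $x$. By (3.7), it maps a small open ball around $0$ into itself, and the $x''$-component of $\Psi^k$ is a submersion at $0$ for every $k$. Hence $(\det F')\circ\Psi^k$ is not identically zero on this ball. Its zero set has measure zero, and so does the union of these sets over $k$. ∎

When $\theta<1$, we make no claim about sequences that meet a singular Jacobian and use the minimal-norm solution there instead of $v(u)$.

At isolated complex solutions, the normal form can be recognized without finding the coordinates. We recall the local structure of finite mappings [5]. Let $\bar u$ be an isolated zero of a holomorphic $\Phi:\mathbb C^p\to\mathbb C^p$. Then (3.1) holds. There are arbitrarily small open neighborhoods $O$ of $\bar u$, containing no other zero, that $\Phi$ maps properly onto open balls $B_R=\{\|b\|<R\}$. The set of critical values

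$$D=\Phi(\{u\in O\mid\Delta(u)=0\})$$

has a nowhere dense preimage, and $\Phi$ is a covering over $B_R\setminus D$. The germ of $D$ at $0$ does not depend on $O$.

We say that *the critical values form a cone* if, near $0$, the set $D$ agrees with a set that is invariant under multiplication by all nonzero complex numbers.

**Theorem 3.3** *At an isolated solution $\bar u$ of a square holomorphic system, the following properties are equivalent.*

*(a) The solution $\bar u$ is GN-stable.*

*(b) The Newton step is bounded on $\{\Delta\neq0\}$ near $\bar u$.*

*(c) The critical values of $\Phi$ form a cone.*

**Proof.** GN-stability implies hemistability, and hence (b). Conversely, under (b), Lemma 2.2 gives an analytic $v$ satisfying (3.3). Along the trajectory of $\dot u=v(u)$ starting at $\bar u$, we have $\Phi(u(t))=e^{-t}\Phi(\bar u)=0$. Since $\bar u$ is isolated, this trajectory is constant, so $v(\bar u)=0$. Theorem 3.1 now gives (a).

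Suppose (a) holds. Theorem 3.1 gives the normal form with $n=p$. All weights are positive, so $F$ is a polynomial mapping, and

$$F(e^{\zeta W}x)=e^\zeta F(x)\quad\forall\,\zeta\in\mathbb C,\ x\in\mathbb C^p.$$

The critical values of $F$ are thus invariant under multiplication by $e^\zeta$. Since $\|F(x)\|\asymp\sigma(x)$ on all of $\mathbb C^p$ by homogeneity, we may take $O=H^{-1}(F^{-1}(B_R))$ for small $R$. This gives (c).

Suppose (c) holds, and choose $O$ and $R$ so small that $D$ agrees with the cone on $B_R$. Take $u\in O$ with $\Phi(u)\notin D\cup\{0\}$, and set $L=\log(R/\|\Phi(u)\|)$. The mapping $\zeta\mapsto e^\zeta\Phi(u)$ sends the disc $\{|\zeta|<L\}$ into $B_R\setminus D$. It therefore lifts to a holomorphic mapping $\gamma$ from this disc into $O$, with $\gamma(0)=u$. Then $\Phi'(u)\gamma'(0)=\Phi(u)$, and Cauchy's estimate yields

$$\|(\Phi'(u))^{-1}\Phi(u)\|\le\frac{\operatorname{diam}O}{\log(R/\|\Phi(u)\|)} .$$

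Such points $u$ are dense in $O$, and (b) follows by continuity. ∎

For instance, the system $(x_1^2+x_2^4,\ x_1x_2^2)$ has weights $1/2$ and $1/4$. After any analytic change of variables, its zero remains GN-stable, with worst-case rate $3/4$. The critical values of $(u_1,\ u_1^2+u_2^2)$ fill a parabola, so its zero is not GN-stable.

The following examples concern the assumptions of Theorem 3.1. The first shows that hemistability of $\bar u$ alone is not enough when $\bar u$ is not isolated.

**Example 3.1** For $\Phi(u)=(u_1^2,\ u_1^3u_2)$, the vector $(-u_1/2,\ u_2/2)$ solves (1.2), uniquely if $u_1\ne0$. Hence $0$ is hemistable. Nevertheless, the iterates are unbounded whenever $u_1^0u_2^0\neq0$.

The second shows that (3.2) cannot be dropped, even at an isolated solution.

**Example 3.2** On $\mathbb R^2$, let $a=u_1^2-u_2^2$, $b=u_1u_2$, and

$$\Phi_1(u)=6a+5b,\qquad \Phi_2(u)=(u_1^2+u_2^2)(2a+5b).$$

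Then $\Delta=20a^2+46ab+400b^2$, which is positive for $u\ne0$. By Euler's identity, $\Phi'(u)u=(2\Phi_1(u),4\Phi_2(u))$, so $U=\{0\}$. The Newton step is continuous away from $0$ and homogeneous of degree one. It is therefore $O(\|u\|)$, and $0$ is hemistable.

The next iterate $\Psi(u)$ solves $\Phi'(u)\Psi(u)=(\Phi_1(u),3\Phi_2(u))$. Cramer's rule gives

$$\Psi(1,s)=\left(\tfrac{11}{10}s+O(s^2),\ \tfrac65+O(s)\right).$$

Let $Q(u_1,u_2)=(-u_2,u_1)$. Since $\Phi\circ Q=-\Phi$, the mappings $\Psi$ and $Q$ commute. The mapping $T=Q^{-1}\Psi$ sends the slope $s$ to $-\frac{11}{12}s+O(s^2)$. For small $\varepsilon>0$, it therefore maps the cone $\{|u_2|<\varepsilon u_1\}$ into itself, multiplying the first coordinate by at least $11/10$. As $\Psi^k=Q^kT^k$, the iterates tend to infinity from every point of this open cone.

The third shows that the theorem does not extend to overdetermined holomorphic systems.

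**Example 3.3** Regard the preceding system as defined on $\mathbb C^2$, and append $\Phi_3(u)=u_1^2u_2^2$. Again $U=\{0\}$. For a pair $I$ of indices, let $J_I$ and $\Phi_I$ consist of the corresponding rows of $\Phi'(u)$ and $\Phi(u)$. Two of the minors $\det J_I$ are $\Delta$ and $24u_1u_2(u_1^2+u_2^2)$. These are homogeneous quartics with no common nonzero root, because $\Delta=20$ at $(1,0)$ and $(0,1)$, and $\Delta(1,\pm i)=-320\pm92i$. Hence $\sum_I|\det J_I|^2\ge c\|u\|^8$ for some $c>0$.

By Cramer's rule and the Cauchy–Binet formula, the unique solution of (1.2) at $u\ne0$ is

$$-\frac{\sum_I\overline{\det J_I}\,(\operatorname{adj}J_I)\Phi_I}{\sum_I|\det J_I|^2}.$$

Each $(\operatorname{adj}J_I)\Phi_I$ is $O(\|u\|^5)$, so the step is $O(\|u\|)$, and $0$ is hemistable. On the coordinate axes, both $\Phi_3$ and $\Phi_3'$ vanish. The iteration there is that of Example 3.2, namely $u\mapsto\frac65Qu$, and it diverges.

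## 4 The constrained Gauss–Newton method

We return to real systems, with arbitrary $p$, $q$, and closed convex $P$. Write $d(u)=\operatorname{dist}(u,U)$. The counterpart of semistability for nonisolated solutions is the constrained error bound

$$d(u)\le c\,\|\Phi(u)\|\quad\text{for all }u\in P\text{ near }\bar u. \tag{4.1}$$

Under (4.1), the standard Taylor estimate for a Gauss–Newton step $v$ is $d(u+v)=O(d(u)^2+\|v\|^2)$. This guarantees no progress when $\|v\|$ is much larger than $\sqrt{d(u)}$, which hemistability permits. Convexity of the solution set improves the estimate decisively.

**Lemma 4.1** *Let $\Phi$ be differentiable near $\bar u\in U$, with $\Phi'$ Lipschitz-continuous on $P$ near $\bar u$, with constant $L$. Assume (4.1), and let $U\cap B(\bar u,r)$ be convex for some $r>0$.*

*Then there is $\delta>0$ such that, for every $u\in P\cap B(\bar u,\delta)$ and every solution $v$ of (1.2) with $\|v\|\le\delta$,*

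$$d(u+v)\le2cL\,d(u)\,\big(d(u)+\|v\|\big). \tag{4.2}$$

**Proof.** Reduce $r$ so that all the assumptions hold on $P\cap B(\bar u,r)$, and choose $\delta\le r/4$ with $4cL\delta\le1$. Set $u^+=u+v$, $d=d(u)$, and $d^+=d(u^+)$.

Let $\hat u$ and $\hat u^+$ be points of $U$ nearest to $u$ and $u^+$. They lie in $B(\bar u,r)$, so they are projections onto the closed convex set $U\cap B(\bar u,r)$. Thus $\|\hat u^+-\hat u\|\le\|v\|$. Since $\Phi$ vanishes on the segment joining them,

$$\Phi'(\hat u)(\hat u^+-\hat u)=0. \tag{4.3}$$

The vector $\hat u-u$ is feasible in (1.2). Therefore,

$$\|\Phi(u)+\Phi'(u)v\|\le\|\Phi(u)+\Phi'(u)(\hat u-u)\|\le\tfrac L2d^2 .$$

By (4.3), $\Phi'(\hat u)(u^+-\hat u^+)=\Phi'(\hat u)(u-\hat u)+\Phi'(\hat u)v$. The right-hand side differs from $\Phi(u)+\Phi'(u)v$ by at most $\frac L2d^2+Ld\|v\|$ in norm. Hence

$$\|\Phi'(\hat u)(u^+-\hat u^+)\|\le Ld\,(d+\|v\|).$$

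Expanding $\Phi$ at $\hat u^+$, and then replacing $\Phi'(\hat u^+)$ by $\Phi'(\hat u)$, we obtain

$$\|\Phi(u^+)\|\le Ld\,(d+\|v\|)+Ld^+\left(\|v\|+\tfrac12d^+\right).$$

Here $\|v\|+d^+/2\le2\delta$. By (4.1) and the choice of $\delta$, it follows that $d^+\le cLd(d+\|v\|)+d^+/2$, which is (4.2). ∎

**Theorem 4.1** *Let $\Phi:\mathbb R^p\to\mathbb R^q$ be analytic near $\bar u\in U$, and let $P$ be closed, convex, and subanalytic. Assume (4.1), and let $U\cap B(\bar u,r)$ be convex for some $r>0$.*

*Then all solutions near $\bar u$ are GN-stable if and only if all solutions near $\bar u$ are hemistable. In that case, there is $\alpha\in(0,1]$ such that, for every $u^0\in P$ near $\bar u$, the minimal-norm solutions of (1.2) generate a sequence converging to some $u^*\in U$, with*

$$d(u^{k+1})=O\big(d(u^k)^{1+\alpha}\big),\qquad\|u^k-u^*\|=O\big(d(u^k)^\alpha\big).$$

*In particular, the convergence is R-superlinear, of order at least $1+\alpha$.*

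**Proof.** Only sufficiency needs proof. Reduce $r$ so that $r\le1$, the mapping $\Phi$ is analytic near $B(\bar u,r)$, and every solution in this ball is hemistable. For $u\in P\cap B(\bar u,r)$, let $m(u)$ be the minimum of $1$ and the infimum of the norms of the solutions of (1.2).

By convexity, a vector $v$ with $\|v\|\le1$ solves (1.2) if and only if it solves the same problem with $P$ replaced by $P\cap B(\bar u,3)$. Hence $m$ is globally subanalytic, and so is

$$\mu(s)=\sup\{m(u)\mid u\in P\cap B(\bar u,r),\ \|\Phi(u)\|\le s\}.$$

If $\mu(s)$ did not tend to zero as $s\to0$, compactness would give points of $P$ converging to a solution in $B(\bar u,r)$, along which $m$ stays away from zero. This contradicts hemistability of that solution.

By (S2), there is therefore $\alpha\in(0,1]$ such that, for $u\in P$ near $\bar u$, the minimal-norm solution $v(u)$ exists and satisfies

$$\|v(u)\|\le\|\Phi(u)\|^\alpha=O(d(u)^\alpha).$$

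Lemma 4.1 now gives $d(u+v(u))=O(d(u)^{1+\alpha})$. In particular, $d(u+v(u))\le d(u)/2$ near $\bar u$. Lemma 2.1 completes the proof. ∎

Example 3.2 shows that (4.1) cannot be omitted from Theorem 4.1. We now examine the convexity assumption. When $P=\mathbb R^p$, the error bound makes $U$ a smooth manifold near $\bar u$ [2], and a locally convex manifold is locally affine. The next result shows that no curved analytic manifold can be admitted.

**Theorem 4.2** *Let $P=\mathbb R^p$, and let $M$ be an analytic submanifold that is not affine in any neighborhood of $\bar u\in M$.*

*Then there is a mapping $\Phi:\mathbb R^p\to\mathbb R^p$, analytic near $\bar u$, such that locally $U=M$, the error bound (4.1) holds, and all solutions are hemistable, but $\bar u$ is not GN-stable.*

**Proof.** Choose orthonormal coordinates $(x,y)\in\mathbb R^n\times\mathbb R^{p-n}$ centered at $\bar u$ in which $M=\{y=\varphi(x)\}$, with $\varphi(0)=0$ and $\varphi'(0)=0$. Since $\varphi\not\equiv0$, we can arrange that

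$$\varphi_1(t,0,\dots,0)=\kappa t^\ell+O(t^{\ell+1}),\qquad\kappa\ne0,\quad\ell\ge2 .$$

Set $N=2\ell+3$ and

$$h=y-\varphi(x),\qquad G=(x_1^N+h_1^2x_1,\ x_2,\dots,x_n),\qquad\Phi=(h,\ h_1G).$$

Then $U=M$, and (4.1) holds because $\|\Phi\|\ge\|h\|\ge d(u)$ near $\bar u$.

The linearized equation for $v=(\xi,\eta)$ is equivalent to

$$h+h'v=0,\qquad h_1G'v=0.$$

If $h_1=0$, it has the solution $\xi=0$, $\eta=-h$. If $h_1\ne0$, its unique solution is

$$\xi_1=\frac{2h_1^2x_1}{Nx_1^{N-1}+h_1^2},\qquad\xi_2=\dots=\xi_n=0,\qquad\eta=\varphi'(x)\xi-h. \tag{4.4}$$

Considering separately the cases $|x_1|^{N-1}\le h_1^2$ and $|x_1|^{N-1}>h_1^2$, we find that $|\xi_1|\le2|h_1|^{2/(N-1)}$. Thus every solution near $\bar u$ is hemistable.

The closure of the set

$$S=\{(x,y)\mid x_1>0,\ \ x_2=\dots=x_n=0,\ \ h_1^2\ge Nx_1^{N-1}\}$$

contains $\bar u$. At points of $S$, the step is given by (4.4), and $x_1^+=\lambda x_1$ with $\lambda\in[2,3]$. Furthermore,

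$$h_1^+=-\big(\varphi_1(x+\xi)-\varphi_1(x)-\varphi_1'(x)\xi\big)=-\kappa\big(\lambda^\ell-1-\ell(\lambda-1)\big)x_1^\ell+O(x_1^{\ell+1}).$$

Since $\lambda^\ell-1-\ell(\lambda-1)\ge(\lambda-1)^\ell\ge1$, there is $\delta>0$ such that, on $S\cap B(\bar u,\delta)$,

$$(h_1^+)^2\ge\tfrac14\kappa^2x_1^{2\ell}\ge N(3x_1)^{2\ell+2}\ge N(x_1^+)^{N-1}.$$

So the next iterate again belongs to $S$, and its first coordinate has at least doubled. Every Gauss–Newton sequence starting in $S$ therefore leaves $B(\bar u,\delta)$. ∎

**Remark 4.1** For the parabola $y=x^2$, the construction gives $\Phi=(h,\ h(x^7+h^2x))$ with $h=y-x^2$. The Jacobian determinant contains the nonnegative factor $7x^6+h^2$, so (3.2) fails. Over $\mathbb C$, this factor creates poles of the Newton step, and hemistability is lost. Indeed, by Theorems 3.1 and 3.2(ii), for square holomorphic systems satisfying (3.1), the error bound and hemistability of nearby solutions always give quadratic convergence, however curved $U$ may be.

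**Remark 4.2** Take $\varphi=0$ and any odd $N\ge3$ in the same construction. Then $U$ is affine, and Theorem 4.1 applies. By (4.4), the step has order $d(u)^{2/(N-1)}$ at points where $x_1^{N-1}=h_1^2$ and the other components of $h$ vanish. Thus Theorem 4.1 covers steps with arbitrarily small Hölder exponents, which are excluded by the requirement $\|v\|=O(d(u))$ in [8] and in [13, Theorem 2.1].
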